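# Why RL Scales: Long-Run Laws for Reward, Transfer, and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) curves of language models are often extrapolated with a log-sigmoid law. The forecasts are more reliable in the training domain than outside it, and rising Pass@1 can come with falling Pass@$N$. We derive the long-run laws for a linear softmax policy that selects reasoning strategies on a distribution of prompts. Near a nondegenerate optimum with source exponent $s$, policy gradient flow approaches its ceiling as $aC^{-B}$ in compute $C$. The exponent is $B=s/(1+s)$, and the constant $a$ is explicit and independent of the initialization. For $n$ sampled updates with a small learning rate $\eta$, we prove the two-sided law $(\eta n)^{-s/(1+s)}+(\eta/n)^{s/(1+2s)}$, up to an arbitrarily small error in the exponent. The Pass@1 law does not transfer: on another domain, accuracy can cross its limit infinitely often. In contrast, Pass@$N$ for $N\ge2$ has a common expansion across domains, with exponent $B/2$ and a harmonic number as its coefficient. When RL loses coverage, recovering it by sampling takes $\exp(\Theta(C^{B/2}))$ attempts.

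## 1 Introduction

RL is now a standard stage in training language models to reason, and its cost makes forecasts valuable. Khatri et al. (2025) forecast the reward at compute $C$ with the **log-sigmoid** law

$$R(C)=R_0+\frac{A-R_0}{1+(C_{\rm mid}/C)^B}.\tag{1.1}$$

For long runs, this says that the reward approaches a ceiling $A$ like $C^{-B}$.

Cheng et al. (2026) study this law together with transfer and coverage, modeling RL as a softmax choice among reasoning strategies. In their experiments, fitted curves extrapolate better in the training domain than elsewhere, and Pass@$N$ can move in either direction. Their justification of (1.1) concerns one training prompt and a short interval of training, with an error quadratic in the length of the interval. A tangent line approximates any smooth curve to that order, so the result does not determine $B$ or support extrapolation. Three questions remain. Does RL have a long-run scaling law? Does the law transfer? How does coverage scale?

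We answer these questions for strategy selection on a distribution of prompts. Write the logits as a direction divided by a temperature. RL must both improve the direction and lower the temperature, but a lower temperature slows the learning of the direction. We show that the two errors settle into a fixed ratio, and this balance determines the laws.

The main results are as follows.

- We prove the log-sigmoid law at large compute, with its exponent and leading constant (Section 3.1).
- For sampled rollouts, we prove a joint law in the learning rate and the number of updates. Sampling noise changes the exponent (Section 3.2).
- We give the sharp bound on cross-domain Pass@1 and show that it need not follow any monotone law (Section 4).
- We derive the scaling of Pass@$N$ and determine when coverage eventually expands or shrinks (Section 5).

The results concern runs that reach the basin of a nondegenerate optimum. We verify every assumption in a Gaussian model with any number of strategies. With two strategies, every initialization of that model reaches the basin.

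## 2 A Population Model of Strategy Selection

### 2.1 Policy and optimization dynamics

A prompt $x$ has frozen features $\phi(x)$ in a separable Hilbert space and a set $\mathcal M(x)\subseteq[M]$ of valid strategies. This set may be empty, and the features need not determine it. The policy is

$$\pi_\theta(z|x)\propto\exp\langle\theta_z,\phi(x)\rangle,\qquad \textstyle\sum_z\theta_z=0 .$$

We use the ideal answer decoder of Cheng et al. (2026), so success means selecting a valid strategy. For a benchmark distribution $\mathcal B$, define

$$R_{\mathcal B}(\theta)=\mathbb E_{\mathcal B}\,\pi_\theta(\mathcal M(x)|x),\qquad \operatorname{Pass@}N=\mathbb E_{\mathcal B}\big[1-(1-\pi_\theta(\mathcal M(x)|x))^N\big].$$

The training distribution $\mathcal P$ has $\mathbb E\|\phi\|^2<\infty$, and the objective is $J=R_{\mathcal P}$. We set the KL coefficient to zero, which is the limit taken in their scaling analysis. Except in Section 3.2, training follows the flow

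$$d\theta/dC=\nabla J(\theta)$$

from a base model $\theta_0$. We write $R(C)$ for the training reward and $R_0=J(\theta_0)$.

### 2.2 Direction and temperature

Let $\mathbb R^M_0$ be the space of vectors with zero sum. Let $\iota\theta\in L^2(\mathcal P;\mathbb R_0^M)$ be the logit function of $\theta$, and let $\mathcal G$ be the closure of the range of $\iota$. Fix a unit vector $g\in\mathcal G$, which will be the limiting direction. Decompose

$$\iota\theta=mg+\delta,\qquad\delta\perp g,\qquad e=\delta/m,\qquad T=1/m .$$

For $m>0$, the policy has scores $g+e$ and temperature $T$.

We call a benchmark **smooth** if it satisfies the following conditions.

- $\mathbb E_{\mathcal B}|\iota\theta|^2\lesssim\|\iota\theta\|^2$, so each $f\in\mathcal G$ is defined on $\mathcal B$.
- For $f$ near $g$ and $V\subseteq[M]$, the measure $\Pr_{\mathcal B}[f(x)\in dy,\ \mathcal M(x)=V]$ has a jointly continuous density $p_V(y;f)$. Each $p^z=\sum_{V\ni z}p_V$ is jointly $C^3$.
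- The $p_V$, and the derivatives of the $p^z$ up to order three, are $O((1+|y|)^{-M})$ uniformly in $f$.

Let $\mathcal C_z$ be the cone on which coordinate $z$ is largest. Let $\xi$ be the projection onto $\mathbb R^M_0$ of $M$ independent standard Gumbel variables. By the Gumbel-max identity, $R_{\mathcal B}(\theta)=J_{\mathcal B}(g+e,T)$, where

$$J_{\mathcal B}(f,T)=\sum_z\mathbb E_\xi\int_{\mathcal C_z}p^z(y-T\xi;f)\,dy .$$

For a smooth benchmark this function is $C^3$ near $(g,0)$, by dominated convergence. Since $\mathbb E\xi=0$,

$$\partial_TJ_{\mathcal B}(f,0)=0.\tag{2.1}$$

The value at $T=0$ is the reward under greedy decoding. Put $A_{\mathcal B}=J_{\mathcal B}(g,0)$ and $A=A_{\mathcal P}$.

**Assumption 1 (Nondegenerate optimum).** The distribution $\mathcal P$ is smooth. The gap $F(e,T)=A-J_{\mathcal P}(g+e,T)$, defined on $g^\perp\times\mathbb R$, has zero gradient and a coercive Hessian at the origin.

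The optimum need only be local. By (2.1), there are a coercive operator $H$ and a number $\omega>0$ such that

$$F=\tfrac12\langle e,He\rangle+\tfrac12\omega T^2+O(\|e\|^3+|T|^3).\tag{2.2}$$

Set $Q(\theta)=\langle\delta,H\delta\rangle$, and measure the difficulty of representing $g$ by

$$D(\lambda)=\min\{Q(\theta)+\lambda\|\theta\|^2:\ m(\theta)=1\}.$$

**Assumption 2 (Source condition).** $D(\lambda)\sim d\lambda^s$ as $\lambda\downarrow0$, for some $d>0$ and $s\in(0,1]$.

This holds with $s=1$ whenever $g$ is in the range of $\iota$, and in particular in finite dimension. A smaller $s$ means that the optimal rule relies more on weak features.

Fix a small $\varrho>0$ and then a sufficiently small $\varepsilon_0>0$. The **basin** is

$$U=\{\theta:\ m>0,\ \|e\|^2+T^2<\varrho^2,\ F<\varepsilon_0\}.$$

It is open and nonempty. It is invariant under the flow, because $F\asymp\|e\|^2+T^2$ decreases.

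### 2.3 A Gaussian instance

Let $Z_j$ be independent standard normals, and let $\phi=(\sqrt{\lambda_j}Z_j)_j$ with $\lambda_j>0$ decreasing and summable. The suitability of the strategies is $G=\sum_jq_jZ_j\in\mathbb R^M$, with any finite invertible covariance. Strategy $z$ is valid when

$$G_z+\sigma\epsilon_z>h.$$

The $\epsilon_z$ are independent standard normals that the features do not reveal. We assume $\sigma>0$ or $h\ne0$. A bar on $G$ or $q_j$ denotes projection onto $\mathbb R^M_0$.

**Proposition 2.1.** *In the Gaussian model, let $g=\bar G/\|\bar G\|$.*

1. *Assumption 1 holds, and $A=\sup J$.*
2. *Assumption 2 holds with $s\in(0,1)$ if $\lambda^{-s}\sum_{\lambda_j\le\lambda}\bar q_j\bar q_j^\top\to S_*\ne0$ as $\lambda\downarrow0$.*
3. *Every $\theta$ with $J(\theta)$ close enough to $A$ lies in $U$. If $M=2$, the flow reaches $U$ from every base model.*

Proofs are given in Appendix D.

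## 3 Long-Run Scaling Laws of RL Compute

Throughout Sections 3–5, Assumptions 1 and 2 hold and the flow from $\theta_0$ reaches $U$.

### 3.1 Exact gradients

Define

$$B=\frac s{1+s},\qquad d_s=d\,\frac{\Gamma(1+s/2)}{\Gamma(1-s/2)},\qquad \chi_s=\frac{2\int_0^1(1-u)^{s-1}u^{-s/2}\,du}{\int_0^1\!\int_0^1(2-u-v)^{s-1}(uv)^{-s/2}\,du\,dv}.$$

Let $R_{\rm greedy}(C)=J_{\mathcal P}(g+e,0)$.

**Theorem 3.1 (Log-sigmoid law).** *As $C\to\infty$,*

$$A-R(C)\sim aC^{-B},\qquad a=\frac12\,d_s^{1-B}\Big(\frac{\omega\chi_s}{1+s}\Big)^B .$$

*Equivalently, $\dfrac{R(C)-R_0}{A-R(C)}\sim(C/C_{\rm mid})^B$ with $C_{\rm mid}=(a/(A-R_0))^{1/B}$. Moreover,*

$$T^2\sim\frac{2a}{\omega\chi_s}\,C^{-B},\qquad\frac{A-R_{\rm greedy}(C)}{A-R(C)}\longrightarrow1-\frac1{\chi_s}.$$

*Here $\chi_1=1$, and $\chi_s>1$ for $s<1$.*

The proof is deferred to Appendix A. The theorem shows that (1.1) describes the remaining gap with vanishing relative error. **For fixed features and a fixed optimum, the leading term does not depend on the initialization.** The last limit has no free parameter: the exponent $B$ determines the fraction of the gap that greedy decoding removes.

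### 3.2 Sampled rollouts

Now let $\theta_{n+1}=\theta_n+\eta\widehat\nabla_n$, where $\widehat\nabla_n$ is a conditionally unbiased estimate of $\nabla J(\theta_n)$ with bounded second moment. The main example draws a fresh prompt and $k\ge2$ rollouts $z_i$, with rewards $R_i$ and mean reward $\bar R$, and sets

$$\widehat\nabla=\frac1{k-1}\sum_{i=1}^k(R_i-\bar R)\,\nabla\log\pi_\theta(z_i|x).\tag{3.1}$$

This is the on-policy group-relative update without variance normalization.

**Assumption 3 (Sampling noise).** We have $s<1$, and $\operatorname{tr}[(\iota^*\iota)^{p_0}]<\infty$ for some $p_0\in(0,1)$. On $U$, for every $p\ge2$ and every $u$,

$$\mathbb E\|\widehat\nabla\|^2\gtrsim T,\qquad\mathbb E\|\widehat\nabla\|^p\lesssim_pT,\qquad\mathbb E\langle\widehat\nabla,u\rangle^2\lesssim T\|\iota u\|^2 .$$

The factor $T$ reflects the fraction of groups that contain both a success and a failure. The estimator (3.1) satisfies the assumption in the Gaussian model when $\sigma>0$, $s<1$ and $\sum_j\lambda_j^{p_0}<\infty$ (Appendix D.2).

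**Theorem 3.2 (Joint law in learning rate and compute).** *Under Assumption 3, let*

$$\mathcal E=(\eta n)^{-s/(1+s)}+(\eta/n)^{s/(1+2s)} .$$

*For every $\varepsilon>0$ there are $\eta_0,C_0>0$ with the following property. For each $\eta\le\eta_0$, with probability at least $1-\varepsilon$, all $n\ge C_0/\eta$ satisfy*

$$\mathcal E^{1+\varepsilon}\le A-J(\theta_n)\le\mathcal E^{1-\varepsilon},\qquad \mathcal E^{\varepsilon}\le\frac{T_n}{\min\{\sqrt{\mathcal E},\,\mathcal E/\eta\}}\le\mathcal E^{-\varepsilon}.$$

The proof is in Appendix B. **At a fixed small learning rate, sampling noise eventually slows the gain in reward and speeds the fall in temperature.** Both then have exponent $s/(1+2s)$. Within the range of the theorem, the best learning rate for a budget $n$ is $\eta\approx n^{-s/(2+3s)}$. It gives a gap of $n^{-2s/(2+3s)+o(1)}$ in probability.

Policy entropy is proportional to $T$ to leading order (Lemma C.1). The reward gap is therefore quadratic in entropy under exact gradients. Once noise dominates it is linear, up to the slack in the theorem. The linear relation agrees with the low-entropy form of the empirical law of G. Cui et al. (2025).

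## 4 Transfer of Scaling Laws

We next evaluate the same flow on another benchmark.

**Theorem 4.1 (Sharp bound on transfer).**

(I) **All benchmarks.** *Every smooth $\mathcal B$ satisfies*
$$R_{\mathcal B}(C)-A_{\mathcal B}=o(C^{-B/2}).$$
*If $g$ is a stationary point of $J_{\mathcal B}(\cdot,0)$, the difference is $O(C^{-B})$. If $\mathcal B$ also satisfies Assumption 1 at $g$, then $A_{\mathcal B}-R_{\mathcal B}(C)\asymp C^{-B}$.*

(II) **No law in general.** *Consider the Gaussian model with $s<1$. For every positive function $\varepsilon(C)\to0$, some smooth benchmark with the same feature distribution satisfies*
$$\limsup_{C\to\infty}\frac{R_{\mathcal B}(C)-A_{\mathcal B}}{\varepsilon(C)\,C^{-B/2}}=+\infty,\qquad\liminf_{C\to\infty}\frac{R_{\mathcal B}(C)-A_{\mathcal B}}{\varepsilon(C)\,C^{-B/2}}=-\infty .$$

The proof is in Appendix C. Training reward is quadratic in the error $e$ and measures only its size. A benchmark that prefers a different rule responds linearly to $e$, whose direction never settles when $s<1$. **Gains and forgetting can therefore alternate forever, even with exact gradients.** Cheng et al. (2026) attribute irregular cross-domain curves to training noise. The theorem gives a second, deterministic cause.

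## 5 Scaling of Finite-Budget Coverage

Let $\bar A_{\mathcal B}=\Pr_{\mathcal B}[\mathcal M(x)\ne\emptyset]$. This is the limit of the base model's Pass@$N$ as $N\to\infty$. Define the density of ties that affect the outcome:

$$\rho_{\mathcal B}=\lim_{u\downarrow0}\frac1{2u}\Pr_{\mathcal B}\big[\text{the top two scores of }g(x)\text{ differ by less than }u,\text{ and exactly one of the two strategies is valid}\big].$$

**Theorem 5.1 (Coverage law).** *For every smooth $\mathcal B$ and every fixed $N$,*

$$\operatorname{Pass@}N=A_{\mathcal B}+\Big(\rho_{\mathcal B}\sqrt{\frac{2a}{\omega\chi_s}}\ \sum_{j=1}^{N-1}\frac1j+o(1)\Big)C^{-B/2}.\tag{5.1}$$

(I) **Shrinkage.** *Suppose $A_{\mathcal B}<\bar A_{\mathcal B}$. For each sufficiently large $N$, Pass@$N$ eventually falls below its base value. For each $p\in(A_{\mathcal B},\bar A_{\mathcal B})$, the least $N$ with $\operatorname{Pass@}N\ge p$ satisfies $\log N\asymp C^{B/2}$.*

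(II) **Expansion.** *Suppose $A_{\mathcal B}=\bar A_{\mathcal B}$. Then $\bar A_{\mathcal B}-\operatorname{Pass@}N=O(C^{-B})$ uniformly in $N$. RL eventually beats the base model at every fixed budget where the base model is below $\bar A_{\mathcal B}$.*

The proof is in Appendix C. On the Gaussian training distribution, $\sigma>0$ gives $\rho_{\mathcal P}>0$ and case (I), while $\sigma=0$ gives case (II). In that model, **coverage expands at every budget exactly when the features determine which strategies are valid**.

When $\rho_{\mathcal P}>0$, training Pass@1 approaches the ceiling from below with exponent $B$. Every Pass@$N$ with $N\ge2$ approaches the same ceiling from above, with exponent $B/2$. The second law holds on every smooth benchmark with $\rho_{\mathcal B}>0$, including those on which Pass@1 oscillates.

## 6 Related Work

**Scaling laws in reinforcement learning.** Khatri et al. (2025) and Shen et al. (2026) fit compute laws for language models. Zheng et al. (2026) give empirical evidence against laws that hold in arbitrary environments. The closest work is Cheng et al. (2026), which supplies our strategy model and our three questions. Their scaling theorems are local approximations for one training prompt. For tabular softmax policies, Mei et al. (2020) prove a $\Theta(1/t)$ rate.

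**Power laws from spectra and from softmax.** Source conditions yield power laws in regression (Lin et al., 2024) and kernel classification (H. Cui et al., 2022). Chen et al. (2026) study scaling in sketched softmax regression. For cross-entropy, Y. Liu et al. (2026) obtain a one-third law from a low-temperature expansion with an aligned student. Kühn et al. (2026) add misalignment and gradient noise through a boundary-layer calculation, for isotropic Gaussian inputs and symmetric classes in a thermodynamic limit. We use the ideas of the low-temperature expansion and the boundary layer. Our objective is the nonconvex expected reward, and for $s<1$ spectral learning and cooling remain coupled at all times.

**Coverage after RL.** Yue et al. (2025) report shrinking coverage, and M. Liu et al. (2025) report expanding coverage. Huang et al. (2026) construct a bandit in which loss of coverage makes policy gradient exponentially slow. Theorem 5.1 gives the rate and leading constant of the change in coverage on a distribution of prompts.

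**Mathematical tools.** Expansions like (2.2) are classical for maximum score estimators (Kim and Pollard, 1990; Horowitz, 1992). Growth of the parameter norm under gradient noise is familiar for scale-invariant objectives (Arora et al., 2019). Our proof of global convergence for $M=2$ adapts the perceptron argument (Novikoff, 1962).

## 7 Conclusion and Discussion

For softmax strategy selection, one source exponent governs long-run training reward, temperature, transfer and coverage. The log-sigmoid law is asymptotically exact in the training domain and can fail outside it. Pass@$N$ has its own law, which does transfer.

The results are asymptotic and do not describe the early part of a learning curve. Features and the decoder are frozen, and for $M\ge3$ we do not claim that every run reaches a basin. Theorem 3.2 determines exponents but not constants. Our exponents are at most $1/2$, below most of those fitted by Cheng et al. (2026), so the theory is not a numerical account of their runs. Feature learning, adaptive optimizers and normalized advantages remain to be analyzed.

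## A Proofs for the Scaling Law with Exact Gradients

We write $\langle x\rangle=1+x$ and use $c,K$ for positive constants. Let $b=\iota^*g$, so that $m(\theta)=\langle b,\theta\rangle$. Let $\mathsf H$ be the bounded positive semidefinite operator with $Q(\theta)=\langle\theta,\mathsf H\theta\rangle$. By homogeneity,

$$D(\lambda)\,m(u)^2\le Q(u)+\lambda\|u\|^2\quad\text{for all }u.\tag{A.1}$$

Also $D(\lambda)\asymp\lambda^s$ on $(0,1]$. On $U$, (2.2) gives

$$2m^2F=(Q+\omega)\big(1+O(\sqrt F)\big).\tag{A.2}$$

### A.1 The dynamics in a rescaled clock

In the clock $d\tau=T^2dC$, the flow is $\theta'=\Psi(\theta):=m^2\nabla J(\theta)$.

**Lemma A.1.** *On $U$, we have $\Psi=-\mathsf H\theta+\iota^*\mathcal N$, where $\mathcal N=\nu g+r$, $r\perp g$, and*

$$\nu=2mF\big(1+O(\sqrt F)\big)>0,\qquad\|r\|\lesssim\nu,\qquad\langle\theta,\Psi\rangle=\omega+O(\sqrt F).$$

*Put $|u|_\ell=\sqrt{Q(u)}+\sqrt\ell\,|m(u)|$. If $\theta,\bar\theta\in U$ both have $F\lesssim\ell$, then*

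$$\|\mathcal N(\theta)-\mathcal N(\bar\theta)\|\lesssim\sqrt\ell\,|\theta-\bar\theta|_\ell.\tag{A.3}$$

*Proof.* The chain rule gives

$$\Psi=\iota^*(\nu g-m\,\partial_eF),\qquad\nu=m\big(\langle e,\partial_eF\rangle+T\partial_TF\big).$$

Thus $r=m(He-\partial_eF)$, and Taylor's theorem gives the estimates for $\nu$ and $r$. Next, $\langle\theta,\Psi\rangle=\partial_TF/T$, which is $\omega+O(\sqrt F)$ by (2.1).

Finally, $\mathcal N/m$ is a $C^2$ function of $(e,T)$ that vanishes to second order at the origin. Hence $\|\partial_\delta\mathcal N\|\lesssim\sqrt F$ and $\|\partial_m\mathcal N\|\lesssim F$. The set $\{\theta:\|\delta\|+1\le K\sqrt\ell\,m\}$ is convex, so integrating along the segment proves (A.3). ∎

**Lemma A.2.** *On $U$,*

$$\|\Psi\|^2\gtrsim m^2F^{1+1/s},\qquad m^2\lesssim\|\theta\|^2F^{1/s-1}.$$

*In particular, $(F^{-1/s})'\ge c$ along the flow.*

*Proof.* Let $u$ attain $D(\lambda)$. Then

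$$\langle u,\Psi\rangle=\nu-m\langle\delta(u),\partial_eF\rangle\ge m\big(F-K\sqrt{D(\lambda)F}\big).$$

Take $\lambda$ to be a small multiple of $F^{1/s}$. The right side is then at least $mF/2$, while $\|u\|^2\le D(\lambda)/\lambda\lesssim F^{1-1/s}$. Cauchy–Schwarz gives the first inequality.

For the second, apply (A.1) to $\theta$ with $\lambda$ a large multiple of $F^{1/s}$, and absorb $Q\lesssim m^2F$ into the left side. The last claim follows from $F'=-\|\Psi\|^2/m^2$. ∎

**Lemma A.3.** *The function $\kappa(x)=\langle b,e^{-x\mathsf H}b\rangle$ satisfies $\kappa(x)\sim x^{s-1}/(d\,\Gamma(s))$ and $\kappa(x)\asymp\langle x\rangle^{s-1}$. For $r\perp g$ and $j=0,1,2$,*

$$\|\mathsf H^{j/2}e^{-x\mathsf H}b\|\lesssim\langle x\rangle^{(s-1-j)/2},\qquad\|\mathsf H^{j/2}e^{-x\mathsf H}\iota^*r\|\lesssim\langle x\rangle^{-(1+j)/2}\|r\|,$$

$$|m(e^{-x\mathsf H}\iota^*r)|\lesssim\langle x\rangle^{s/2-1}\|r\|.$$

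*Proof.* The function $\kappa$ is positive and nonincreasing. Its Laplace transform is $\langle b,(\mathsf H+\lambda)^{-1}b\rangle=1/D(\lambda)$. A nonnegative monotone function whose Laplace transform is asymptotic to $c\lambda^{-s}$ at zero is asymptotic to $cx^{s-1}/\Gamma(s)$ at infinity (Bingham et al., 1987, Theorems 1.7.1 and 1.7.2). This proves the claims about $\kappa$.

We have $\|e^{-x\mathsf H}b\|^2=\kappa(2x)$, and $\|\mathsf H^{i/2}e^{-x\mathsf H}\|\lesssim\langle x\rangle^{-i/2}$ for each $i\ge0$. Coercivity gives $|\langle\iota^*r,u\rangle|\lesssim\|r\|\,\|\mathsf H^{1/2}u\|$. By the Riesz theorem, $\iota^*r=\mathsf H^{1/2}\tilde r$ with $\|\tilde r\|\lesssim\|r\|$. The three bounds follow by splitting the semigroup into two halves. ∎

### A.2 Uniqueness of the scaling limit

**Lemma A.4.** *Let $0<n_i(u)\lesssim u^{-s/2}$ for $i=1,2$. Suppose that for every $\tau>0$ the integral*

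$$\int_0^\tau\!\!\int_0^\tau(2\tau-u-v)^{s-1}n_i(u)n_i(v)\,du\,dv$$

*does not depend on $i$. Then $n_1=n_2$ almost everywhere.*

*Proof.* Let $Y(u)=\int_0^u(n_1-n_2)$ and

$$k_\tau(u)=\int_0^\tau(2\tau-u-v)^{s-1}(n_1+n_2)(v)\,dv.$$

Since $0<s\le1$, the function $k_\tau$ is continuous, positive and nondecreasing on $[0,\tau]$. Subtracting the two integrals and integrating by parts gives

$$0=\int_0^\tau k_\tau\,dY=k_\tau(0)Y(\tau)+\int_0^\tau\big(Y(\tau)-Y(u)\big)\,dk_\tau(u).$$

Choose $\tau$ to maximize $|Y|$ on $[0,L]$. The two terms on the right then have the same sign, so $Y(\tau)=0$. Since $L$ is arbitrary, $Y\equiv0$. ∎

### A.3 Proof of Theorem 3.1

**Orders of magnitude.** Start the clock at a point of the run in $U$. Lemma A.1 gives $\|\theta\|^2\lesssim\langle\tau\rangle$. Since $dC=m^2d\tau$ and $m\lesssim\|\theta\|$, we have $\tau\to\infty$ as $C\to\infty$.

Lemma A.2 gives first $F\lesssim\langle\tau\rangle^{-s}$ and then $m^2\lesssim\langle\tau\rangle^s$. Together with $m^2F\gtrsim1$ and Lemma A.1, this yields

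$$F\asymp\langle\tau\rangle^{-s},\qquad m\asymp\langle\tau\rangle^{s/2},\qquad\nu\asymp\langle\tau\rangle^{-s/2},\qquad\|\theta\|^2\sim2\omega\tau.\tag{A.4}$$

**Reduction to a scalar equation.** Variation of constants gives

$$\theta(\tau)=\int_0^\tau e^{-(\tau-u)\mathsf H}b\,\nu(u)\,du+\Big[e^{-\tau\mathsf H}\theta(0)+\int_0^\tau e^{-(\tau-u)\mathsf H}\iota^*r(u)\,du\Big].\tag{A.5}$$

By Lemma A.3 and $\|r(u)\|\lesssim\langle u\rangle^{-s/2}$, the bracket has norm $O(\langle\tau\rangle^{(1-s)/2})$ and contributes $O(1)$ to $m$. Therefore

$$\int_0^\tau\!\!\int_0^\tau\kappa(2\tau-u-v)\nu(u)\nu(v)\,du\,dv\sim2\omega\tau,\qquad m(\tau)=\int_0^\tau\kappa(\tau-u)\nu(u)\,du+O(1).\tag{A.6}$$

**Identification of the limit.** Put $\nu_L(u)=L^{s/2}\nu(Lu)$. The functions $u^{s/2}\nu_L(u)$ are bounded in $L^\infty(0,\infty)$. Let $u^{s/2}n(u)$ be any weak-* limit along a sequence $L\to\infty$. By (A.4), $n(u)\asymp u^{-s/2}$.

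The tensor squares of these functions also converge weak-*. Moreover $L^{1-s}\kappa(Lx)\to x^{s-1}/(d\,\Gamma(s))$, with domination by $Kx^{s-1}$. Hence the rescaled kernels in (A.6), multiplied by $(uv)^{-s/2}$, converge in $L^1([0,\tau]^2)$. We obtain

$$\int_0^\tau\!\!\int_0^\tau(2\tau-u-v)^{s-1}n(u)n(v)\,du\,dv=2\omega d\,\Gamma(s)\,\tau\qquad(\tau>0).$$

Let $I_s$ be the denominator of $\chi_s$. The function $c_*u^{-s/2}$ with $c_*^2=2\omega d\,\Gamma(s)/I_s$ solves this equation. By Lemma A.4 it is the only possible limit, so the whole family converges to it.

The second part of (A.6) now gives $m\sim m_*\tau^{s/2}$, where

$$m_*=\frac{c_*}{d\,\Gamma(s)}\int_0^1(1-u)^{s-1}u^{-s/2}du=\frac{c_*}{d_s},\qquad c_*m_*=\omega\chi_s .$$

Next, integrate $\nu\sim2mF$ over $[L,(1+\varepsilon)L]$ and over $[(1-\varepsilon)L,L]$. Since $F$ is monotone, letting $L\to\infty$ and then $\varepsilon\to0$ gives $F\sim\frac12d_s\tau^{-s}$.

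**Return to compute.** We have $C\sim m_*^2\tau^{1+s}/(1+s)$ and $m_*^2=\omega\chi_s/d_s$. Substitution gives the laws for $F$ and $T$. By (A.2), $Q\to\omega(\chi_s-1)$. Since $F(e,0)=Q/(2m^2)+O(m^{-3})$, the greedy ratio follows.

Direct evaluation gives $\chi_1=1$. For $s<1$, apply (A.1) with $\lambda=\varepsilon/\tau$. It gives $\lim Q\ge dm_*^2\varepsilon^s-2\omega\varepsilon$, which is positive for small $\varepsilon$. Thus $\chi_s>1$. ∎

**Corollary A.5.** *Along the flow, $\delta$ is bounded and tends weakly to zero. If $s<1$, then $\liminf\|\delta\|>0$.*

*Proof.* The norm statements follow from $Q\to\omega(\chi_s-1)$. Applying Lemma A.3 with $j=2$ to (A.5) gives $\|\mathsf H\theta\|\to0$. Hence $\langle H\delta(u),\delta\rangle=\langle u,\mathsf H\theta\rangle\to0$ for each $u$. The vectors $H\delta(u)$ are dense in $g^\perp$. ∎

## B Proofs for the Scaling Law with Sampled Rollouts

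Let $\alpha=1-\max\{p_0,s\}$. We assume that $\eta\le1$ is small. Implied constants do not depend on $\eta$.

### B.1 Interpolation and noise

Suppose the flow is in $U$ at compute $C_1$, and let $n_1=\lceil C_1/\eta\rceil$. Until the iterates leave $U$, define

$$\tau_{n_1}=1,\qquad\Delta\tau_n=\tau_{n+1}-\tau_n=\eta T_n^2,\qquad\zeta_n=\widehat\nabla_n-\nabla J(\theta_n).$$

On $[\tau_n,\tau_{n+1})$ set $\theta(\tau)=\theta_n+(\tau-\tau_n)\Psi(\theta_n)$. This path is right-continuous. It jumps by $\eta\zeta_n$ at time $\tau_{n+1}$, which is known before $\zeta_n$ is drawn.

Between jumps, $\|\theta(\tau)-\theta_n\|\lesssim\eta T_n$. By Lemma A.1, $\Psi(\theta_n)=\Psi(\theta(\tau))+\iota^*\mathcal R$ with $\|\mathcal R\|\lesssim\eta T\lesssim\eta\nu$. For any starting time $\tau_-$, it follows that

$$\theta(\tau)=e^{-(\tau-\tau_-)\mathsf H}\theta(\tau_-)+\int_{\tau_-}^\tau e^{-(\tau-u)\mathsf H}\iota^*(\mathcal N+\mathcal R)\,du+W(\tau),\tag{B.1}$$

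$$W(\tau)=\sum_{\tau_-<\tau_{n+1}\le\tau}e^{-(\tau-\tau_{n+1})\mathsf H}\,\eta\zeta_n .$$

**Lemma B.1.** *Fix $X\ge1$ and a level $\hat m$ known at time $\tau_-$. Keep in $W$ only the terms with $\theta_n\in U$ and $m_n\le\hat m$. For each $p\ge2$, with conditional probability $1-O_p(X^2y^{-p})$, all $\tau\in[\tau_-,\tau_-+X]$ satisfy*

$$Q(W)+X^{\alpha-1}\|W\|^2+X^{(\alpha-1)s}\,m(W)^2\lesssim y^2(1+\eta\hat m).$$

*Proof.* The third term is controlled by the first two, by (A.1) with $\lambda=X^{\alpha-1}$. For the first two we use the Burkholder–Rosenthal inequality (Pinelis, 1994, Theorem 4.1). It states that martingale differences $Y_n$ in a Hilbert space satisfy

$$\mathbb E\sup_j\Big\|\sum_{n\le j}Y_n\Big\|^p\lesssim_p\mathbb E\Big(\sum_n\mathbb E[\|Y_n\|^2\mid\text{past}]\Big)^{p/2}+\sum_n\mathbb E\|Y_n\|^p .$$

Let $\mathsf S=\iota^*\iota$. By Assumption 3, each retained increment $\eta\zeta_n$ has conditional covariance at most $K\eta\hat m\,\Delta\tau_n\,\mathsf S$. Its conditional $p$th moment is $O_p(\eta\hat m\,\Delta\tau_n)$.

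The function $\operatorname{tr}(\mathsf He^{-2x\mathsf H}\mathsf S)$ is decreasing and has integral at most $\frac12\operatorname{tr}\mathsf S$. Since $\mathsf H\preceq K\mathsf S$ and $\mathsf S\preceq K\mathsf H+bb^*$, we also have

$$\operatorname{tr}(e^{-2x\mathsf H}\mathsf S)\lesssim\operatorname{tr}(\mathsf He^{-2x\mathsf H})+\kappa(2x)\lesssim\langle x\rangle^{-\alpha}.$$

Therefore, at each fixed $\tau$, both $\mathsf H^{1/2}W$ and $X^{(\alpha-1)/2}W$ have $p$th moment $O_p(X(1+\eta\hat m)^{p/2})$. Apply Markov's inequality at the times $\tau_-+j$, for integers $0\le j\le X$.

Between these times, the semigroup increases neither $Q$ nor the norm. By summation by parts, the terms added within a unit interval have total norm at most $K$ times the largest unweighted partial sum in that interval. The same inequality bounds this maximum. A union bound finishes the proof. ∎

### B.2 Proof of Theorem 3.2

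Fix $0<\gamma\le\alpha s^2/20$ and set

$$\mu(\tau)=\tau^{s/2}+\eta\tau^s,\qquad\Omega(\tau)=\mu^2\tau^{1-s}\asymp\tau(1+\eta\mu),\qquad\ell(\tau)=L\tau^{-s+3\gamma}.$$

Let $\tau_*$ be the infimum of the times at which one of the following fails:

$$\theta\in U,\qquad F\le\ell(\tau),\qquad L^{-1}\mu\tau^{-\gamma}\le m\le L\mu\tau^{3\gamma/s}.\tag{B.2}$$

By (A.4), we can choose $L$ so that the exact flow satisfies (B.2) with $\eta=\gamma=0$ and with $L/8$ in place of $L$.

Let $\tau_\circ$ be large. Below, $o(\cdot)$ refers to $\tau_\circ\to\infty$, uniformly in $\eta$. The gradient $\nabla J$ is Lipschitz and the noise has bounded variance. By Doob's and Gronwall's inequalities, the iterates converge in probability to the flow, uniformly on bounded intervals of compute, as $\eta\to0$. So for small $\eta$, with probability at least $1-\varepsilon/2$,

$$\tau_*>\tau_\circ,\qquad F(\tau_\circ)\le\ell(\tau_\circ)/4,\qquad\|\theta(1)\|\le K.$$

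We show that $\tau_*=\infty$, apart from further events of total probability $o(1)$.

**Step 1: the reward gap.** Partition $[\tau_\circ,\infty)$ into deterministic windows $[\tau_-,\tau_-+X]$. Here $X=c_0\ell^{-1/s}$, $\ell=\ell(\tau_-)$, and $c_0$ is a small constant. Then $1\le X=o(\tau_-)$.

Suppose $\tau_-<\tau_*$ and $F(\tau_-)\le\ell/4$. Let $m_-=m(\theta(\tau_-))$, and let $\bar\theta$ be the exact flow started from $\theta(\tau_-)$. Lemma A.3 gives, for $x\le X$,

$$|m(e^{-x\mathsf H}\theta(\tau_-))-m_-|\le\int_0^X\|\mathsf H^{1/2}e^{-u\mathsf H}b\|\sqrt{Q(\theta(\tau_-))}\,du\lesssim c_0^{s/2}m_-.$$

The forcing $\mathcal N$ changes $m(\bar\theta)$ by $O(X^s\ell\sup m(\bar\theta))=O(c_0^s\sup m(\bar\theta))$. For small $c_0$, we conclude that $|m(\bar\theta)-m_-|\le m_-/4$ throughout the window.

Let $\Delta=\theta-\bar\theta$, and stop when $|\Delta|_\ell$ first exceeds $\sqrt\ell\,m_-/4$. Before that time, $m_-/2\le m\le3m_-/2$ and $F\lesssim\ell$. In particular $\theta\in U$. By Lemma A.3,

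$$\int_0^X\sup_{\|f\|\le1}|e^{-x\mathsf H}\iota^*f|_\ell\,dx\lesssim X^{s/2}+\sqrt\ell\,X^s\lesssim c_0^{s/2}\ell^{-1/2}.$$

Subtract the equation for $\bar\theta$ from (B.1). Use (A.3), and Lemma B.1 with $\hat m=2m_-$ and $y=\tau_-^{\gamma/4}$. Up to and including the stopping time,

$$\sup|\Delta|_\ell\le Kc_0^{s/2}\sup|\Delta|_\ell+\frac{K\eta}{\sqrt\ell\,m_-}+K\tau_-^{\gamma/4}\sqrt{1+\eta m_-}.$$

The lower bound on $m_-$ in (B.2) gives $(1+\eta m_-)/(\ell m_-^2)\lesssim\tau_-^{-\gamma}$. Absorbing the first term, we obtain $\sup|\Delta|_\ell=o(\sqrt\ell\,m_-)$. The stopping time is therefore not reached, and $F(\theta)=F(\bar\theta)+o(\ell)$ throughout the window.

The exact flow has $F\le\ell/4$ on the window. By Lemma A.2, it ends with $F\le(1-c)\ell/4$. Since $\ell(\tau_-+X)=(1-o(1))\ell$, the hypothesis on $F$ holds at the start of the next window. For $p>16/\gamma$, the failure probabilities sum to $o(1)$. By induction, $\theta\in U$ and $F\le\ell(\tau)/2$ on $[\tau_\circ,\tau_*]$.

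**Step 2: the parameter norm.** Before $\tau_*$, Lemma A.1 and Assumption 3 show that $\|\theta_{n+1}\|^2-\|\theta_n\|^2$ has conditional mean

$$2\eta\langle\theta_n,\nabla J\rangle+\eta^2\mathbb E\|\widehat\nabla_n\|^2\asymp(1+\eta m_n)\,\Delta\tau_n .$$

Its conditional variance is $O(\eta^2m_n)=O(\eta m_n^3\Delta\tau_n)$. Since $\mu\ge\eta\tau^s$, the variances up to time $\min\{\tau,\tau_*\}$ sum to $O(\Omega^2\tau^{s-1+9\gamma/s})$.

Apply Doob's inequality on dyadic intervals. The martingale part is $O(\Omega\tau^{-2\gamma})$ for all $\tau\ge\tau_\circ/2$, except with probability $O(\tau_\circ^{s-1+13\gamma/s})=o(1)$. Hence

$$\Omega\tau^{-\gamma}\lesssim\|\theta\|^2\lesssim\Omega\tau^{3\gamma/s}\qquad\text{on }[\tau_\circ/2,\tau_*].\tag{B.3}$$

**Step 3: the upper bound on $m$.** Lemma A.2, Step 1 and (B.3) give $m^2\lesssim\mu^2\tau^{6\gamma/s-3\gamma}$ on $[\tau_\circ,\tau_*]$. This strictly improves the upper bound in (B.2).

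**Step 4: the lower bound on $m$.** Use (B.1) with $\tau_-=1$, and absorb $\mathcal R$ into $\nu$ and $r$. We still have $\nu\asymp mF$ and $\|r\|\lesssim\nu$.

Apply Lemma B.1 for dyadic $X\ge\tau_\circ/2$, with $y=X^\gamma$ and $\hat m=L\mu(2X)(2X)^{3\gamma/s}$. Except with probability $o(1)$, on $[\tau_\circ/2,\tau_*]$ we have

$$\|W\|^2\lesssim\Omega\tau^{-\alpha+5\gamma/s}\le\Omega\tau^{-2\gamma},\qquad m(W)^2\lesssim\mu^2\tau^{-\alpha s+5\gamma/s}\le\mu^2\tau^{-2\gamma}.$$

Fix a finite $\tau\in[\tau_\circ,\tau_*]$. Take norms in (B.1) and integrate over $[\tau/2,\tau]$. By Lemma A.3 and (B.3),

$$\tau^{1-\gamma/2}\sqrt\Omega\lesssim\tau+\tau^{(1+s)/2}\int_1^\tau\nu+\tau^{1-\gamma}\sqrt\Omega .$$

The first and last terms on the right are negligible, so $\int_1^\tau\nu\gtrsim\mu\tau^{1-s-\gamma/2}$.

Now apply $m$ to (B.1). By Lemma A.3, the forcing at time $\tau-x$ contributes at least

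$$\big(c\langle x\rangle^{s-1}-K\langle x\rangle^{s/2-1}\big)\nu(\tau-x).$$

For $x$ above a constant $x_0$, the coefficient is at least $c\tau^{s-1}/2$. The range $x\le x_0$ contributes $O(\mu\tau^{-s/2})$, because $\nu\asymp mF\lesssim\mu\tau^{-s/2}$ there by (B.2). Thus

$$m(\tau)\ge c\,\tau^{s-1}\int_1^\tau\nu-K\big(1+\mu\tau^{-s/2}+\mu\tau^{-\gamma}\big)\gtrsim\mu\tau^{-\gamma/2}.$$

This strictly improves the lower bound in (B.2).

**Conclusion.** If $\tau_*$ were finite, all of (B.2) would hold strictly at $\tau_*$. This contradicts right-continuity, so $\tau_*=\infty$. The upper bound on $m$ also prevents the times $\tau_n$ from accumulating.

Lemma A.2 and (B.3) give $F^{1/s-1}\gtrsim m^2/\|\theta\|^2\gtrsim\tau^{s-1-5\gamma/s}$. Since $s<1$, for large $\tau=\tau_n$ we obtain

$$F=\tau^{-s+O(\gamma)},\qquad m=\mu\,\tau^{O(\gamma)},\qquad\eta(n-n_1)=\sum_{j=n_1}^{n-1}m_j^2\Delta\tau_j=(\tau^{1+s}+\eta^2\tau^{1+2s})\,\tau^{O(\gamma)}.$$

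A large $C_0$ forces $\tau$ to be large. Inverting the last relation gives $\tau^{-s}=\mathcal E^{1+O(\gamma)}$. Both claims follow on taking $\gamma$ small. ∎

## C Proofs for Transfer and Coverage

### C.1 Proof of Theorem 4.1

By (2.1) and Taylor's theorem,

$$R_{\mathcal B}(C)-A_{\mathcal B}=T\,\langle\nabla_fJ_{\mathcal B}(g,0),\delta\rangle+O(\|e\|^2+T^2).\tag{C.1}$$

Theorem 3.1 gives $T\asymp C^{-B/2}$ and $\|e\|^2+T^2\asymp C^{-B}$. Part (I) follows from Corollary A.5 and, for its last claim, from (2.2) applied to $\mathcal B$.

For part (II), let $\mathcal Z$ be the orthogonal complement of $G_1,\dots,G_M$ in the closed span of the $Z_j$. Given a strategy $z$ and a unit vector $Z\in\mathcal Z$, define a benchmark by

$$\mathcal M=\{z\}\ \text{ if }Z>0,\qquad\mathcal M=[M]\setminus\{z\}\ \text{ otherwise}.$$

It is smooth by the calculation in Appendix D.1. Write $S=\operatorname{Cov}f$ and $v=\mathbb E[Zf]$. Let $\varphi_S$ be the density of $f$ and $\Phi$ the standard normal distribution function. Then

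$$J_{\mathcal B}(f,0)=\frac12+\int_{\mathcal C_z}\varphi_S(y)\Big[2\Phi\Big(\frac{v^\top S^{-1}y}{\sqrt{1-v^\top S^{-1}v}}\Big)-1\Big]dy .$$

At $f=g$ we have $v=0$. The derivative in direction $\delta$ is therefore $\sqrt{2/\pi}\,\mathbb E[Z\,n_z^\top\delta]$, where $n_z=-\int_{\mathcal C_z}\nabla\varphi_S$. By the divergence theorem, the $n_z$ are the rows of the Laplacian of a complete graph with positive weights. They span $\mathbb R^M_0$.

Let $Y_C$ be the projection of $n_z^\top\delta$ onto $\mathcal Z$. By Corollary A.5, $Y_C$ tends weakly to zero, and the discarded finite-dimensional part tends to zero in norm. Since $\liminf\|\delta\|>0$, we can fix $z$ with $\limsup\|Y_C\|>0$.

We may assume $\varepsilon(C)\ge C^{-B/2}$. For each sign and each integer $j\ge1$, the set

$$\{Z\in\mathcal Z:\ \pm\langle Z,Y_C\rangle\le j\,\varepsilon(C)\text{ for all }C\ge j\}$$

is closed. If it contained a ball with center $Z_0$ and radius $u$, then $u\|Y_C\|\le j\varepsilon(C)+|\langle Z_0,Y_C\rangle|\to0$, which is false. By Baire's theorem, some $Z$ lies in none of these sets. Normalize it and apply (C.1). ∎

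### C.2 Proof of Theorem 5.1

For a smooth benchmark, let $\rho^V_{zz'}$ be the density at zero of $g_z-g_{z'}$, restricted to the event that $z,z'$ have the top two scores and $\mathcal M=V$. Write $1_z$ for the $z$th coordinate vector.

**Lemma C.1 (Boundary layer).** *Let $\psi$ be continuous on the simplex, with $|\psi(\pi)|\lesssim(1-\max_z\pi_z)^{1/2}$. As $(e,T)\to0$ with $T>0$,*

$$\frac1T\,\mathbb E_{\mathcal B}\big[\psi(\pi_\theta(\cdot|x));\ \mathcal M=V\big]\longrightarrow\sum_{z<z'}\rho^V_{zz'}\int_0^1\frac{\psi(p1_z+(1-p)1_{z'})}{p(1-p)}\,dp .$$

*Proof.* Write the expectation as an integral against $p_V(y;g+e)$, and split it according to the top two coordinates $z,z'$ of $y$. Use linear coordinates $(y_z-y_{z'},y')$ and substitute $y_z-y_{z'}=Tu$.

The integrand is dominated by $Ke^{-|u|/2}(1+|y'|)^{-M}$. For $y'$ in the interior of the common face of $\mathcal C_z$ and $\mathcal C_{z'}$, the policy tends to $p1_z+(1-p)1_{z'}$ with $p=1/(1+e^{-u})$. Apply dominated convergence and $du=dp/(p(1-p))$. ∎

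Apply the lemma to $\psi=q-q^N$, where $q=1-\pi(V)$. A pair contributes only if exactly one of its members lies in $V$. In that case the integral is

$$\int_0^1\frac{1-q^{N-1}}{1-q}\,dq=\sum_{j=1}^{N-1}\frac1j.$$

Summing over $V$ gives $\operatorname{Pass@}N-\operatorname{Pass@}1=\big(\rho_{\mathcal B}\sum_{j<N}1/j+o(1)\big)T$. Theorems 3.1 and 4.1(I) now give (5.1).

For part (I), the base model's Pass@$N$ exceeds $A_{\mathcal B}$ for large $N$, which proves the first claim. For the second, let

$$\Delta(x)=\max_zg_z(x)-\max_{z\in\mathcal M(x)}g_z(x)\in[0,\infty].$$

Then $\Pr[\Delta=0]=A_{\mathcal B}$ and $\Pr[\Delta<\infty]=\bar A_{\mathcal B}$. Also $-T\log\pi_\theta(\mathcal M|x)\to\Delta$ in probability. At every continuity point $u>0$ of the law of $\Delta$, it follows that

$$\operatorname{Pass@}\lceil e^{u/T}\rceil\longrightarrow\Pr[\Delta\le u].$$

This limit is below $p$ for small $u$ and above $p$ for large $u$. Hence $\log N\asymp1/T\asymp C^{B/2}$.

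In part (II), $g$ maximizes $J_{\mathcal B}(\cdot,0)$ and is therefore stationary. Apply Theorem 4.1(I) together with $\operatorname{Pass@}1\le\operatorname{Pass@}N\le\bar A_{\mathcal B}$. ∎

## D Proofs for the Gaussian Model

### D.1 Proof of Proposition 2.1

**Smoothness.** For $f\in\mathcal G$, put $S=\operatorname{Cov}f$ and $v_z=\mathbb E[G_zf]$. Both are continuous polynomials in $f$. Gaussian conditioning gives

$$p^z(y;f)=\varphi_S(y)\,\Phi\Big(\frac{v_z^\top S^{-1}y-h}{\sqrt{\sigma^2+\operatorname{Var}G_z-v_z^\top S^{-1}v_z}}\Big).$$

Near $g$, the matrix $S$ is invertible on $\mathbb R^M_0$. The denominator is positive, because $\bar G$ does not determine $G_z$. So $p^z$ is smooth, and its derivatives have Gaussian tails. Each $p_V$ is $\varphi_S$ times an orthant probability of a Gaussian vector with nondegenerate coordinates, so it is continuous.

**Nondegeneracy.** Let $\tilde h\sim N(h,\sigma^2)$ be independent of everything else, and put $w(u)=\Pr[u>\tilde h]$. Given the features, $z$ is valid with probability $w(G_z)$. Thus $A=\mathbb E\max_zw(G_z)=\sup J$. Also $F\ge0$, so its gradient vanishes at the origin.

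Let $E\subset\mathcal G$ be the finite-dimensional space of linear functions of $G$. Write $e=LG+e_2$ with $e_2\perp E$. The formula for $p^z$ shows that $F$ is a smooth function of $(L,\operatorname{Cov}e_2,T)$. Its Hessian form is therefore

$$\text{(a quadratic form in }L)+\mathbb E[e_2^\top\Lambda e_2]+\omega T^2\tag{D.1}$$

for a symmetric matrix $\Lambda$ on $\mathbb R^M_0$. Such a form is coercive as soon as it is positive definite.

Put $Y=\|\bar G\|(e+T\xi)$ and $\hat z=\arg\max(G+\varepsilon Y)$. Then

$$F(\varepsilon e,\varepsilon T)=\Pr[G_{\hat z}\le\tilde h<\max_z G_z].$$

Fix $z\ne z'$. The event on the right contains the event on which $G_z=\tilde h+\varepsilon u$ and $G_{z'}=\tilde h-\varepsilon v$, with $u,v>0$ and $u+v<Y_{z'}-Y_z$, while all other coordinates are below $\tilde h$. Fatou's lemma gives

$$\liminf_{\varepsilon\downarrow0}\frac{F(\varepsilon e,\varepsilon T)}{\varepsilon^2}\ge\frac12\,\mathbb E\int(Y_{z'}-Y_z)_+^2 .$$

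The integral is against the density of $G$ on the face $\{G_z=G_{z'}=\tilde h>G_k\text{ for all other }k\}$.

Suppose the Hessian form vanishes at $(e,T)$. Then these integrals vanish for all ordered pairs. Since $\xi$ and $e_2$ are independent of $G$ and of each other, $T=0$ and $e_2=0$. For $\tilde h\ne0$ the face spans the hyperplane $G_z=G_{z'}$, so $e_z-e_{z'}=c_{zz'}(G_z-G_{z'})$. Summing around triangles shows that all $c_{zz'}$ agree. Hence $e$ is a multiple of $g$, and $e\perp g$ forces $e=0$. This proves part 1.

**The source condition.** With $e=\iota\theta-g$, let $D_1(\lambda)$ be the unconstrained minimum of $\mathbb E[e^\top\Lambda e]+\lambda\|\theta\|^2$. Let $D_0(\lambda)$ be its minimum subject to $e\perp E$. By (D.1), $D\le D_0$ and $D_1\le D_0$.

Let $P$ be the projection onto $E$. The range of $\iota$ is dense, so for each $\varepsilon>0$ there is a linear map $\mathsf R$ on $E$ with $P\iota\mathsf R=I$ and $\|(I-P)\iota\mathsf R\|\le\varepsilon$. Replace a minimizer $\theta$ for $D$ or $D_1$ by $\theta-\mathsf RPe$. The result is feasible for $D_0$, and the square root of its cost grows by a factor of at most $1+K\varepsilon+K_\varepsilon\sqrt\lambda$. Hence $D\sim D_0\sim D_1$.

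Minimizing one feature at a time gives

$$\|\bar G\|^2D_1(\lambda)=\sum_j\bar q_j^\top\big(\Lambda^{-1}+\lambda_j/\lambda\big)^{-1}\bar q_j\sim\frac{\pi s}{\sin\pi s}\operatorname{tr}(\Lambda^{1-s}S_*)\,\lambda^s .$$

The last step follows by diagonalizing $\Lambda$, integrating by parts and using dominated convergence. This proves part 2.

**High reward implies entry.** Let $f^n$ be logit functions whose rewards tend to $A$. Take $h'=h$ if $\sigma=0$, and $h'=1$ otherwise. On $O_z=\{G_z>h'>G_k\text{ for }k\ne z\}$, strategy $z$ is the unique maximizer of $w(G_k)$. So $f^n_z-f^n_{z'}$ tends in probability to $+\infty$ on $O_z$ and to $-\infty$ on $O_{z'}$. In particular, its norm diverges.

Normalize this difference, and let $Y$ be any limit in law jointly with $G$. Then $(G,Y)$ is Gaussian, with $Y\ge0$ on $O_z$ and $Y\le0$ on $O_{z'}$. Thus $Y$ is a linear function of $G$ that vanishes on the intersection of the closures of $O_z$ and $O_{z'}$. It must be a positive multiple of $G_z-G_{z'}$.

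Consequently $f^n_z-f^n_{z'}=m^n_{zz'}(G_z-G_{z'}+o(1))$ in $L^2$, with $m^n_{zz'}\to\infty$. Summing around triangles shows that the ratios of the $m^n_{zz'}$ tend to one. So $(e,T)\to0$, which proves the first claim of part 3.

**Global convergence for $M=2$.** Write $f_u$ for the difference of the two logits of a parameter $u$. Put $\Delta=w(G_1)-w(G_2)$ and $\varpi=\mathbb E[\pi_1\pi_2]$. Let $\tilde{\mathbb E}$ denote expectation reweighted by $\pi_1\pi_2/\varpi$. Then

$$\langle u,\nabla J(\theta)\rangle=\varpi\,\tilde{\mathbb E}[\Delta f_u].$$

The weight is proportional to the logistic density evaluated at $f_\theta$, which decreases in $|f_\theta|$. Therefore $\tilde{\mathbb E}|f_\theta|\lesssim1$, and reweighting does not increase the second moment of any linear functional of the $Z_j$.

Suppose the flow never reaches $U$. We claim that $\tilde{\mathbb E}[\Delta\cdot(G_1-G_2)]$ stays bounded away from zero. Suppose instead that it tends to zero along a sequence of times. The integrand is nonnegative and is positive on an open set, so $\|f_\theta\|\to\infty$ along this sequence.

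Pass to a subsequence on which $(G,f_\theta/\|f_\theta\|)$ converges in law to $(G,Y)$. The reweighted law of $G$ converges to its law given $Y=0$, whose support is the plane or a line through the origin. Every such line except the diagonal meets the open set where the integrand is positive, because $\sigma>0$ or $h\ne0$. Hence $Y$ is a nonzero multiple of $G_1-G_2$. A positive multiple puts $\theta$ in $U$. A negative multiple gives $J\to\mathbb E\min_zw(G_z)<J(\theta_0)$, although $J$ increases. This proves the claim.

Now choose $u$ with $f_u$ close enough to $G_1-G_2$ in $L^2$. Then

$$\frac d{dC}\langle u,\theta\rangle\ge c\,\varpi,\qquad\frac d{dC}\|\theta\|^2\le K\varpi .$$

So $I=\int_0^C\varpi$ satisfies $I\lesssim1+\sqrt I$ and is bounded. It follows that $\theta$ is bounded, and then $\varpi$ is bounded below. This contradicts the boundedness of $I$. ∎

### D.2 Verification of Assumption 3

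Take $\sigma>0$, $s<1$ and $\sum_j\lambda_j^{p_0}<\infty$. The eigenvalues of $\iota^*\iota$ are the $\lambda_j$, each repeated $M-1$ times, so the trace condition holds.

The estimator (3.1) is unbiased because it is REINFORCE with a leave-one-out baseline. It equals $v\otimes\phi(x)$ for a vector $v\in\mathbb R^M_0$. If all rewards in the group agree, then $v=0$. Otherwise $|v|\asymp1$, since successful and failed rollouts use different strategies. Given $x$, the second case has probability comparable to

$$\pi(\mathcal M)\big(1-\pi(\mathcal M)\big)\le\sum_{z\ne z'}e^{-|f_z-f_{z'}|},\qquad f=\iota\theta .$$

On $U$, each $Y=f_z-f_{z'}$ is Gaussian with standard deviation comparable to $m$. Conditioning on $Y$ shows that any centered vector $X$, jointly Gaussian with $Y$, satisfies

$$\mathbb E\big[e^{-|Y|}\|X\|^p\big]\lesssim_pT\,\big(\mathbb E\|X\|^2\big)^{p/2}.$$

Taking $X=\phi$ and $X=\iota u$ proves the two upper bounds.

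For the lower bound, $\pi(\mathcal M)$ depends on the features only through the $2M$ linear functionals $(G,f)$. Hence

$$\mathbb E\big[\|\phi\|^2\mid G,f,\epsilon\big]\ge\sum_{j>2M}\lambda_j>0.$$

Finally, Lemma C.1 gives $\mathbb E[\pi(\mathcal M)(1-\pi(\mathcal M))]=(\rho_{\mathcal P}+o(1))T$ as $(e,T)\to0$, and $\rho_{\mathcal P}>0$ because $\sigma>0$. So $\mathbb E\|\widehat\nabla\|^2\gtrsim T$ on $U$ when $\varepsilon_0$ is small. ∎
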